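\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\Next}{{\circ}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{The Price of Unreliable Input in \LTLf{} Synthesis:\\ Irrational Exponents and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can guard against $k$ wrong sensor readings by taking precautions, and precautions have a cost. We ask how the optimal cost, the \emph{price}, grows with $k$ in \LTLf synthesis under unreliable input. The cost of a trace is the number of instants that satisfy a given \LTLf formula. For every real $\alpha>0$ that can be computed to $n$ bits of precision in time $2^{O(n)}$, such as $\sqrt2$ or $\pi$, we construct an instance with price $\Theta(k^\alpha)$. Prices such as $\Theta(k\log k)$ and $\Theta(k\log^*k)$ occur as well, and deciding whether the price is $O(k)$ is $\Sigma^0_2$-complete. One unreliable variable suffices, but the cost formulas of these instances refer to the future. Conversely, a price that is finite for all $k$ and not identically zero grows like $k^\alpha$ up to polylogarithmic factors, for an $\alpha\geq0$ computable to $n$ bits in time $2^{O(n^2)}$. The two time bounds would meet if parity games were solvable in polynomial time. When the cost is just the length of the trace, we show that the price can be $\Theta(k^2/\log k)$.
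\end{abstract}

\section{Introduction}

An autonomous agent chooses its actions from what its sensors report, and the reports are sometimes wrong. Reactive synthesis is a way to make such choices with guarantees: from a temporal specification, it computes a strategy that succeeds against every behavior of the environment. For tasks that end, the usual specification language is \LTLf \citep{DV13,DV15}.

\citet{HDV25} brought unreliable sensors into this setting. Their agent has a main specification, which must hold on the trace as it was read. It also has a backup specification, which must hold however the unreliable readings are altered. Their motivation is errors that are only occasional and have no trustworthy probabilities. The model itself, however, allows every unreliable reading to be wrong.

If at most $k$ readings are wrong, the agent has more options: it can measure again, repeat work, or keep reserves. The issue is then what this costs. Learning one bit takes $2k+1$ measurements. For a general task, we call the least cost of tolerating $k$ errors the \emph{price} $P(k)$, and we ask two questions. Which growth rates can the price have? Can we tell from the specification whether it is linear, so that the cost per tolerated error is bounded?

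Results on weighted automata suggest simple answers. For max-plus automata with nonnegative weights, growth exponents are rational and computable \citep{CDZ14}, and comparison up to a constant factor is decidable \citep{DP23}. We show that synthesis behaves differently. We measure cost by counting the instants that satisfy an \LTLf formula, and we obtain the following results.
\begin{itemize}
\item Every real $\alpha>0$ computable in time $2^{O(n)}$ is the exponent of a price $\Theta(k^\alpha)$. For $\alpha\geq1$ we can also prescribe a slowly growing factor, such as $\log k$ or $\log^*k$ (Theorem~\ref{thm:universal}).
\item Deciding whether $P(k)=O(k)$ is $\Sigma^0_2$-complete, although $P(k)\leq c$ is decidable for given $k$ and $c$ (Theorem~\ref{thm:undec}).
\item If the price is always finite, then $1+P(k)$ is $k^\alpha$ up to polylogarithmic factors. The exponent is computable in time $2^{O(n^2)}$. To any fixed precision, it can be found in time doubly exponential in the instance (Theorem~\ref{thm:power}).
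\item Even when the cost is the length of the trace, the price need not be an exact power: $\Theta(k^2/\log k)$ occurs (Theorem~\ref{thm:time}).
\end{itemize}
The first two results use cost formulas that refer to the future. We do not claim them for the length of the trace.

The difficulty is that constant factors are free, so the exact counter tests of the usual undecidability proofs are unavailable. An agent that pays a little more can be slightly wrong in every comparison. We therefore let the agent choose how imprecise it will be, and we arrange for imprecision to cost more than it can save.

\section{Preliminaries}

\LTLf formulas are built from propositions, Boolean connectives, Next ($\Next$) and Until ($\Until$), with the derived operators $\Diamond$ and $\Box$. They are interpreted on finite nonempty traces. A formula of size $n$ has an NFA with $2^{O(n)}$ states, and so a DFA of doubly exponential size \citep{DV13}. Logarithms have base 2 unless indicated.

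\textbf{Synthesis.} The variables are split into inputs $\mathcal X$ and outputs $\mathcal Y$. A strategy $\sigma:(2^{\mathcal X})^*\to2^{\mathcal Y}$ chooses each output from the earlier inputs. It \emph{realizes} a set of traces if every infinite trace that it produces has a prefix in the set. For regular sets, realizability is decided by a DFA game \citep{DV15}.

\textbf{Parity games.} In a finite parity game, one of the players has a positional winning strategy \citep{EJ91}. With $S$ positions, the winner can be found in time $S^{O(\log S)}$ \citep{CJKLS17}.

\textbf{Computation.} A real is \emph{computable in time} $T(n)$ if a rational within $2^{-n}$ of it can be found in time $T(n)$. Deterministic time $2^{O(n)}$ equals alternating space $O(n)$ \citep{CKS81}.

\section{The Price of Unreliable Input}

\begin{definition}[Price]
An \emph{instance} consists of a partition $\mathcal X=\mathcal X_{rel}\uplus\mathcal X_{unr}$ and three \LTLf formulas over $\mathcal X\uplus\mathcal Y$: the main specification $\varphi_m$, the backup specification $\varphi_b$ and the cost formula $\varphi_c$. A trace $t$ is \emph{$k$-tolerant} if
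\begin{enumerate}
\item $t\vDash\varphi_m$, and
\item $t'\vDash\varphi_b$ for every $t'$ obtained from $t$ by changing variables of $\mathcal X_{unr}$ at no more than $k$ instants.
\end{enumerate}
The \emph{cost} of $t$ is the number of instants $i$ with $t,i\vDash\varphi_c$. The \emph{price} $P(k)$ is the least $c$ for which the set of $k$-tolerant traces of cost at most $c$ is realizable, and $\infty$ if there is none.
\end{definition}

Without the bounds $k$ and $c$, this is the problem of \citet{HDV25}. The price is nondecreasing in $k$. For given $k$ and $c$ the set of traces is regular, so $P(k)\leq c$ is decidable.

\begin{example}[Berry]
We adapt the hiker of \citet{HDV25}. She may inspect one berry repeatedly, and $poison$ is unreliable. Let $\varphi_m=\top$, $\varphi_c=inspect$ and
\[
\varphi_b=\big(\Box(inspect\to poison)\to\neg\Diamond eat\big)\wedge\big(\Box(inspect\to\neg poison)\to\Diamond eat\big).
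\]
She needs $k+1$ agreeing readings, so $P(k)=2k+1$.
\end{example}

\begin{example}[Wasted work]
The formula $\varphi_c=\top$ measures time. The formula $work\wedge(\neg deliver\Until cancel)$ measures work on orders that are later cancelled. Here the environment decides afterwards which instants are charged. Our constructions use costs of this kind.
\end{example}

\section{Technique 1: Protocols}

We first give a way to impose many inequalities on the agent through a single cost. The agent claims them one after another. The environment may dispute any one claim and make the agent start again.

\begin{definition}[Protocol]
A \emph{protocol} is a finite graph whose locations belong to the agent or the environment. It has an initial location and an accepting location, and every nonaccepting location has an outgoing edge. It has finitely many registers over $\mathbb N$, initially $0$. An edge is idle or carries one of
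\[
\op{inc}(x),\quad\op{reset}(x),\quad\op{pour}(x,y),\quad\op{large}(x),\quad\op{claim}(y,x)\qquad(x\neq y).
\]
The instruction $\op{pour}(x,y)$ adds $x$ to $y$ and resets $x$. No register is both a source and a target of pours. The last two instructions are \emph{checks} and change nothing. Given an integer $k\geq1$ and a real $R>0$,
\[
\op{large}(x)\text{ is true if }x>k,\qquad
\op{claim}(y,x)\text{ is true if }x\geq1\text{ and }y\leq R\min(x,k).
\]
The agent \emph{passes at} $(k,R)$ if it can force the play to the accepting location with all checks true.
\end{definition}

In the \emph{repeated game}, the protocol is played in trials, and $k$ and $R$ do not appear in the rules.
\begin{itemize}
\item Just before $\op{claim}(y,x)$, the environment may \emph{dispute}. Then $x$ is added to the agent's \emph{bank} and $y$ to its \emph{bill}. All registers are reset, and the trial is over.
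\item Just before $\op{large}(x)$, the environment may \emph{audit}. The game ends with \emph{score} $x$.
\item Before each trial, the agent may \emph{quit}. The game ends with the bank as its score.
\item At the accepting location, the game ends with score $\infty$.
\end{itemize}

\begin{lemma}\label{lem:encode}
From a protocol one can construct an instance with one unreliable variable and the following properties. The traces satisfying $\varphi_m$ describe the finished plays of the repeated game, with one instant per edge followed by at least one idle instant. The cost is the bill. A play with score at most $k$ gives no $k$-tolerant trace. After a play with score above $2k$, the agent can make the trace $k$-tolerant in one more instant.
\end{lemma}
\begin{proof}
Until formulas express where an increment ends up. The backup specification asks for a vote over the instants that make up the score. See Appendix~\ref{apx:protocols}.
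\end{proof}

\begin{lemma}\label{lem:price}
In this instance, $P(k)\leq4Rk$ if the agent passes at $(2k,R)$, and $P(k)\geq Rk$ if it does not pass at $(k,R)$.
\end{lemma}
\begin{proof}
In the first case, the agent uses its passing strategy in every trial and quits once the bank exceeds $2k$. Each dispute banks some $x\geq1$ and bills at most $R\min(x,2k)$. So the game ends with score above $2k$ and bill at most $4Rk$.

In the second case, reachability games are determined, so the environment can prevent acceptance until a false check occurs. It does so in every trial, and it disputes or audits the first false check. A score above $k$ is then possible only by quitting. At that point the numbers $\min(x,k)$ of the disputes sum to at least $k$, and each dispute has billed at least $R\min(x,k)$.
\end{proof}

The repeated game also gives our example for time.

\begin{theorem}\label{thm:time}
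Some instance with $\varphi_c=\top$ has price $\Theta(k^2/\log k)$.
\end{theorem}
\begin{proof}
The protocol is a loop. In each iteration the agent resets $x$, increments $x$ as often as it likes but at least once, and increments $c$. It then executes $\op{claim}(y,x)$ for an unused register $y$. It may leave the loop through $\op{large}(c)$ and accept. Apply Lemma~\ref{lem:encode} and replace $\varphi_c$ by $\top$. Up to constant factors, a play costs its number of increments of $x$. Let $x_1,x_2,\dots$ be the values chosen in a trial, and let $t_i=x_1+\dots+x_i$.

For the upper bound, let $n=2k+1$ and $\rho=n/\ln n$. The agent plays $n$ iterations with $x_i=1+\lfloor t_{i-1}/\rho\rfloor$, and quits once the bank exceeds $2k$. Then $t_i\leq(\rho+1)x_i$, so all trials before the last use at most $2k(\rho+1)$ increments together. Also $t_i+\rho\leq(1+1/\rho)(t_{i-1}+\rho)$, so the last trial uses at most $\rho e^{n/\rho}=\rho n$.

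For the lower bound, let $\rho=k/(2\ln k)$. The environment always audits, and it disputes whenever $t_i>\rho x_i$. A bank above $k$ then takes more than $\rho k$ increments. An audit with score above $k$ takes $k+1$ undisputed iterations. In these, $t_{i-1}\leq(1-1/\rho)t_i$, so $t_{k+1}\geq e^{k/\rho}=k^2$.
\end{proof}

\section{Technique 2: Approximate Arithmetic}

A claim compares two numbers only up to the factor $R$, which will be a power of $k$. To compute accurately, we must multiply the left side by nearly $R$. The construction has integer parameters $a,b\geq0$ and $N\geq1$.

\textbf{Tallies and odometers.} A \emph{tally of height $a$} counts events in registers $c_1,\dots,c_{a+1}$, the last of which is its \emph{top}. Each event increments $c_1$. Then, for $j=1,\dots,a$, the agent may execute $\op{large}(c_j)$, $\op{reset}(c_j)$, $\op{inc}(c_{j+1})$. With true checks, a top value $x$ needs at least $k^ax$ events, and $(k+1)^ax$ events suffice.

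An \emph{odometer} has registers $o_1,\dots,o_N$. In a \emph{step}, the agent picks $j$, resets $o_1,\dots,o_{j-1}$ and increments $o_j$. The tuple $(o_N,\dots,o_1)$ increases lexicographically. So, from zero, the greatest number of steps with all values at most $D$ is $(D+1)^N-1$.

\textbf{Preamble and stamps.} Our protocol begins with a \emph{preamble}. The agent increments a register $q$ at least once, and each increment is an event for a tally of height $b$ with top $z$. Thus $q\geq k^bz$. Neither register changes afterwards.

A \emph{stamp} on a register $\hat x$ resets an odometer and a tally of height $a$ with top $f$. The agent then makes odometer steps, each of which is an event for the tally. After any step, the environment may end the stamp by pouring one $o_j$ into $\hat x$. The agent may end it by executing $\op{claim}(q,f)$.

\begin{lemma}\label{lem:stamp}
Define $r>0$ by $(2r)^N=k^aq/R$. The environment can ensure that every stamp completed with true checks adds at least $r$ to $\hat x$.
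\end{lemma}
\begin{proof}
It pours as soon as some $o_j\geq r$. Suppose the agent ends the stamp instead. If it made no step, then $f=0$ and the claim is false. Otherwise $r>1$, and it made fewer than $\lceil r\rceil^N\leq k^aq/R$ steps. Then $f<q/R$, and again the claim is false.
\end{proof}

We call $s=R/r$ the \emph{slack}. The agent determines it by choosing $q$, and
\begin{equation}\label{eq:penalty}
R^{N+1}=2^{-N}s^Nk^aq\ \geq\ 2^{-N}s^Nk^{a+b}z .
\end{equation}
The rest of the protocol forces $z$ to reach a prescribed value, up to a factor $O(s^c)$ for an absolute constant $c$. If $N\geq c$, then by \eqref{eq:penalty} a large slack does not pay.

\textbf{Variables.} A \emph{variable} is a register $x$ with a shadow $\hat x$. Every increment of $x$ is followed by a stamp on $\hat x$, and the two are reset together. To \emph{guess} $x$, the agent resets it and increments it at least once. The constant $1$ is a variable incremented exactly once. Variables can be renamed in the finite control. We write $x\lesssim y$ for $\op{claim}(\hat x,y)$, and $x\approx y$ for the checks in both directions. Against the strategy of Lemma~\ref{lem:stamp}, a true check $x\lesssim y$ implies $x\leq sy$.

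The check $p\approx x\cdot y$ uses three auxiliary variables $rows$, $row$ and $total$, which are first reset. The agent repeats the following at least once: increment $rows$, reset $row$, increment $row$ and $total$ together at least once, and check $row\approx x$. It then checks $rows\approx y$ and $total\approx p$. If all checks are true, $p$ is within a factor $s^3$ of $xy$. Longer products are formed by guessing and checking the intermediate values. To take a square root of $x$, the agent guesses $y$ and checks $x\approx y\cdot y$.

\textbf{Exact counters.} Given a variable $u$, the \emph{unit}, we represent a counter value $n$ by a variable $X$ obtained from $1$ by $n$ checked multiplications by $u$. An increment is one more multiplication. In a zero test the agent chooses the branch, and it checks $X\lesssim1$ for zero or $u\lesssim X$ for nonzero. To decrement a nonzero counter, it builds a new $X'$ from $1$ by as many multiplications as it likes and checks $X\approx X'\cdot u$. Since $X'$ is built afresh, errors do not accumulate over time.

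\textbf{The program.} Let $\alpha=1+\beta\geq1$ be computable in time $2^{O(n)}$. Call a function $H:\mathbb N\to\mathbb N_{\geq1}$ \emph{admissible} if it is nondecreasing, $H(n+1)=O(H(n))$, and $H(n)$ is computable in time $2^{O(n)}$. Fix such an $H$. There are arbitrarily large $N$ for which the fractional part $\gamma$ of $(N+1)\beta$ is below $1/16$. For such an $N$, put
\[
a=\lfloor N\beta\rfloor,\qquad b=\lfloor(N+1)\beta\rfloor-a,\qquad\theta=16\gamma,\qquad J(i)=H(2i)^{N+1}.
\]
In time $2^{O(i)}$ we can compute an integer $A_i\in[4^i\theta-2,4^i\theta]$. Let $D_0=0$ and $D_i=\max(A_i,4D_{i-1})$. Then
\begin{equation}\label{eq:digits}
4^i\theta-2\leq D_i\leq4^i\theta,\qquad d_i:=D_i-4D_{i-1}\in\{0,\dots,8\}.
\end{equation}
Appendix~\ref{apx:arith} describes an alternating counter machine $M$ whose counters stay at most $2^i$ on input $i\geq1$. It obliges the agent to emit $J(i)$ \emph{ticks} and return the digit $d_i$. The protocol is as follows.
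\begin{enumerate}
\item Run the preamble and check $1\lesssim1$. Guess $\kappa$, check $\op{large}(\kappa)$, and take four successive square roots to obtain $B$. Guess $v$ and $w$, and check $v\cdot w\lesssim z$. The first unit is $B$, and the counter $i$ is $0$.
\item (One \emph{stage}.) Take a square root of the unit as the new unit. Transfer $i$ to it by counting down and up, and add $1$ to $i$. Reset a variable $w'$. Run $M$ on $i$, incrementing $w'$ at every tick, and let $d$ be the digit returned. Check $w'\lesssim w$. Guess $v'$, check $v'\cdot B^d\lesssim v^4$, and rename $v'$ to $v$.
\item The agent either returns to step 2, or checks $B^3\lesssim v$ and accepts.
\end{enumerate}
The order of the digits matters. In late stages the unit is so small that the agent can falsify the computation. By then it can only alter digits of small weight.

\begin{lemma}\label{lem:program}
Let $g(k)=k^\beta H(\lceil\log\log k\rceil)$. There is an absolute constant $c$ such that, if $N\geq c$, the following holds for some $C$ and all large $k$. The agent passes at $(k,Cg(k))$, and it does not pass at $(k,R)$ for any $R\leq g(k)/C$.
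\end{lemma}
\begin{proof}
The program forces $z=\Omega(k^\gamma H(\lceil\log\log k\rceil)^{N+1}s^{-c})$, and \eqref{eq:penalty} gives the lower bound. Honest play attains it. See Appendix~\ref{apx:arith}.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $\alpha>0$ be computable in time $2^{O(n)}$.
\begin{enumerate}
\item Some instance with one unreliable variable has price $\Theta(k^\alpha)$.
\item If $\alpha\geq1$ and $H$ is admissible, some such instance has price $\Theta\big(k^\alpha H(\lceil\log\log k\rceil)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2 follows from Lemmas~\ref{lem:price} and~\ref{lem:program}, since $g(2k)=O(g(k))$. With $H=1$ it gives part 1 for $\alpha\geq1$. Appendix~\ref{apx:small} reduces $\alpha<1$ to this case.
\end{proof}

For $\alpha=1$, the choices $H(n)=2^n$ and $H(n)=1+\log^*n$ give $\Theta(k\log k)$ and $\Theta(k\log^*k)$.

\begin{theorem}\label{thm:undec}
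Deciding whether $P(k)=O(k)$ is $\Sigma^0_2$-complete. It is also undecidable whether $P(k)=k^{1+o(1)}$. Both lower bounds hold for instances with one unreliable variable whose price is finite for all $k$.
\end{theorem}
\begin{proof}
The first property says $\exists C\,\forall k.\ P(k)\leq C(k+1)$, so it is in $\Sigma^0_2$. Our construction is effective given $N$, $a$, $b$ and algorithms with time bounds for $\beta$ and $H$. Fix $N\geq c$, and let a Turing machine be given.

Take $\beta=0$, and let $H(n)$ be $1$ plus the number of symbols that the machine prints in its first $n$ steps. This function is admissible. The price is $O(k)$ iff the machine prints finitely often, which is a $\Sigma^0_2$-complete property.

For the second claim take $H=1$. Let $\beta=2^{-n}/(32(N+1))$ if the machine halts at step $n$, and $\beta=0$ if it never halts. Then $\beta$ is computable in polynomial time, uniformly in the machine. Moreover $a=b=0$ and $\gamma<1/16$. The price is $\Theta(k^{1+\beta})$, so it is $k^{1+o(1)}$ iff the machine never halts.
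\end{proof}

\section{Technique 3: Level Games}

We now show that Theorem~\ref{thm:universal} nearly exhausts the possible exponents. The first step turns errors and costs into tokens that are moved but never copied.

\begin{definition}[Counter game]
A \emph{counter game} is a finite game graph with vertex set $V$, an initial vertex, terminal vertices, and counters $1,\dots,m$ that are initially empty. A counter holds either \emph{gain} tokens or \emph{cost} tokens. The current vertex determines which counters are nonempty and of which kind they are. An edge is idle, adds one token to a counter, or \emph{removes} a counter $p$. The tokens of a removed counter are discarded or put into one counter below $p$, and the contents of the counters above $p$ move down by one. The \emph{priority} of the edge is $p$ for a removal and $m+1$ otherwise.
\end{definition}

\begin{lemma}\label{lem:counter}
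From an instance of size $n$ one can construct, in doubly exponential time, a counter game with $m=2^{O(n)}$ and the following property. For all $k$, the price $P(k)$ is the least $c$ such that the agent can force a terminal vertex with more than $k$ gain tokens and at most $c$ cost tokens.
\end{lemma}
\begin{proof}
The environment maintains a forest of runs for $\neg\varphi_b$, and errors with the same descendants share a counter. Costs are treated likewise. See Appendix~\ref{apx:levels}.
\end{proof}

The \emph{depth} of a token is the least priority seen from the edge that created it onwards. The \emph{cell} $(i,d)$ holds the tokens of depth $d$ in counter $i$. An edge keeps, discards or moves the content of each cell as a whole. An \emph{inflow} to a cell is a new token, or the content of another nonempty cell that is moved into it. A cell is \emph{stable} if $i<d$.

The next game records only a \emph{level} for each cell, which stands for the logarithm of its size. Each player is responsible for conceding the growth of the cells that hurt it.

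\begin{definition}[Level game]
For $L,j\geq1$, the game $\mathcal G(L,j)$ is played on the graph of the counter game. Each nonempty gain cell has a level in $\{0,\dots,L\}$, and each nonempty cost cell has one in $\{0,\dots,j\}$. A cell at the highest level for its kind is \emph{saturated}. A step has three parts.
\begin{enumerate}
\item The owner of the vertex picks an edge. Each cell gets the maximum level of the contents now in it, where a new token has level $0$.
\item The agent may raise levels of cost cells.
\item The environment may raise levels of gain cells.
\end{enumerate}
If a step ends at a terminal vertex, the agent wins iff some gain cell is saturated and no cost cell is.

Part 1 also emits \emph{signals}. An edge of priority $p$ emits the cost signal $(p,-\infty)$. An inflow of level $\mu$ to a stable cell $(i,d)$, which is then unsaturated at level $\lambda$, emits the signal $(d,\mu-\lambda)$ of that cell's kind. Signals are ranked by smaller first component, then by larger second component, then with gain above cost. The agent wins an infinite play iff the highest signal emitted infinitely often is a gain signal.
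\end{definition}

This is a parity game with $S\leq|V|(L+j+1)^{O(m^2)}$ positions.

\begin{lemma}\label{lem:levels}
Let $K\geq6m(m+1)^2(m(L+j)+2)S$ be an integer. If the agent wins $\mathcal G(L,j)$, then $P(k)\leq K^{j+4m}$ for $k<K^L$. Otherwise $P(k)\geq K^j$ for $k\geq K^{L+4m}$.
\end{lemma}
\begin{proof}
Under a positional strategy, a level underestimates a size by at most $K^2$ per move of a token, and tokens move boundedly often. See Appendix~\ref{apx:levels}.
\end{proof}

\begin{theorem}\label{thm:power}
Suppose that $P(k)$ is finite for all $k$. There are $\alpha\geq0$ and $C$ such that, for all large $k$,
\[
k^\alpha(\log k)^{-C}\ \leq\ 1+P(k)\ \leq\ k^\alpha(\log k)^C .
\]
For each instance, the \emph{exponent} $\alpha$ is computable in time $2^{O(n^2)}$. For fixed $\varepsilon>0$, it can be approximated within $\varepsilon$ in time doubly exponential in the instance.
\end{theorem}
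\begin{proof}
Ignore the costs and cap the counters at $k+1$. This gives a reachability game with at most $|V|(k+2)^m$ positions, so $P(k)\leq|V|(k+2)^m$. Let $j_L$ be the least $j\geq1$ for which the agent wins $\mathcal G(L,j)$. Letting $K\to\infty$ in Lemma~\ref{lem:levels} shows that $j_L\leq m(L+4m)+1$. So for all $K$ above a polynomial in $L$,
\begin{equation}\label{eq:sandwich}
P(k)\leq K^{j_L+4m}\ \text{ if }k<K^L,\qquad 1+P(k)\geq K^{j_L-1}\ \text{ if }k\geq K^{L+4m}.
\end{equation}
We use $K=\lfloor k^{1/L}\rfloor+1$ in the first bound and $K=\lfloor k^{1/(L+4m)}\rfloor$ in the second. For fixed $L$, all limit points of $\log(1+P(k))/\log k$ then lie in
\[
\Big[\frac{j_L-1}{L+4m},\ \frac{j_L+4m}{L}\Big].
\]
This interval has length at most $(2m+1)^2/L$. Hence the limit $\alpha$ exists, and $j_L=\alpha L+O(1)$.

Now take $L=\lfloor\log k/(C_0\log\log k)\rfloor$ for a large constant $C_0$. Both values of $K$ are $(\log k)^{C_0+o(1)}$, which is large enough for \eqref{eq:sandwich} and exceeds $L+4m$. Rounding therefore changes $K^L$ only by a constant factor, and $K^L$ is $k$ up to a polylogarithmic factor. So \eqref{eq:sandwich} gives the stated bounds.

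To find $\alpha$ within $\varepsilon$, take $L=\lceil(2m+1)^2/\varepsilon\rceil$ and determine $j_L$ by solving $O(mL)$ parity games. For a fixed instance and $\varepsilon=2^{-n}$, they have $2^{O(n)}$ positions. For fixed $\varepsilon$, their size is doubly exponential in the instance. Both time bounds follow from the quasipolynomial algorithm.
\end{proof}

\begin{corollary}
If parity games can be solved in polynomial time, then the exponents of everywhere finite prices are exactly the nonnegative reals computable in time $2^{O(n)}$.
\end{corollary}
\begin{proof}
The algorithm above then takes time $2^{O(n)}$. Theorem~\ref{thm:universal} gives the converse for $\alpha>0$, and a trivial instance has exponent $0$.
\end{proof}

\section{Related Work}

Our model refines that of \citet{HDV25}, which builds on synthesis under partial observability \citep{DV16}; \citet{Alon26} give a recent algorithm for the latter. These works decide realizability and do not count errors. \citet{NWZ20} maximize the number of tolerated disturbances, and \citet{Aineto23} plan for $k$ action failures. In both cases the agent sees the faults. \citet{BGHJ09} optimize a ratio of system errors to environment errors with deterministic cost automata. Searching with a bounded number of lies \citep{Pelc02} studies the price for particular tasks.

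Regular cost functions compare counting functions up to arbitrary correction functions \citep{CL10}, so they do not distinguish $k$ from $k^2$. The closest finer results are those of \citet{CDZ14} and \citet{DP23} on max-plus automata, where there is no opponent. Comparison up to a constant factor is undecidable for automata that multiply and add weights \citep{CKMP22}. Our specifications only count instants.

Exact thresholds are undecidable for mean-payoff games with imperfect information \citep{DDGRT10,HPPR18}, for tropical spectral radii \citep{DGM17}, and for games on cost register automata with integer weights \citep{AR13}. Letting an opponent challenge one step of a simulation is standard in such proofs. They rely on exact values, whereas Theorem~\ref{thm:undec} concerns the order of growth. \citet{BPT16} also encode computations in the asymptotics of block lengths, for the logic MSO+U.

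Theorem~\ref{thm:power} uses two ideas from \citet{CL08} and \citet{Boj15}: a player resolves nondeterminism through optimal runs, and a numerical bound is replaced by an $\omega$-regular condition. Ordering the counters by age follows the latest appearance records of \citet{GH82}.

\section{Conclusion}

With costs given by \LTLf formulas, an everywhere finite price follows a power law up to polylogarithmic factors. Its exponent can be approximated, but it need not be rational, and linearity is undecidable. We have not determined which exponents occur when the cost is time. Nor have we classified the subpolynomial factors: those of Theorem~\ref{thm:universal} are nondecreasing, while Theorem~\ref{thm:time} exhibits a decreasing one.

\appendix
\section{Proofs}

\subsection{Protocols}\label{apx:protocols}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
The repeated game is a finite graph with final locations $quit$, $audit$ and $accept$, to which we add idle loops. At each instant, the outputs name the current location and a choice of the agent. The reliable inputs name a choice of the environment. We decode every possible choice of the location's owner as an outgoing edge. So ``this edge is taken now'' is a propositional formula. The formula $\varphi_m$ says that the first location is initial, each later location is the target of the previous edge, and the last location is final.

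For $o\in\{bill,bank,audit\}$, let $o_x$ say that the current edge hands the register $x$ over to $o$. Let $e_x$ say that the current edge resets $x$, pours $x$ into another register, or is a dispute. Define
\[
\tau^o_x=\neg e_x\Until\Big(o_x\vee\bigvee_y\big(\op{pour}(x,y)\wedge\Next\tau^o_y\big)\Big),\qquad
\chi^o=\bigvee_x\big(\op{inc}(x)\wedge\Next\tau^o_x\big),
\]
where $y$ ranges over the targets of pours from $x$. The recursion stops because targets are not sources. The formula $\chi^o$ holds exactly at the increments that end up in $o$. Put $\varphi_c=\chi^{bill}$ and $\chi=(\chi^{bank}\wedge\Diamond quit)\vee\chi^{audit}$. A finite score is the number of instants that satisfy $\chi$.

Add an unreliable input $U$ and an output $ans$. Let $A=\Diamond(ans\wedge\neg\Next\top)$ and
\[
\varphi_b=\Diamond accept\ \vee\ \big(A\wedge\Diamond(\chi\wedge U)\big)\ \vee\ \big(\neg A\wedge\Diamond(\chi\wedge\neg U)\big).
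\]
With infinite score, the trace is $k$-tolerant. With finite score, it is $k$-tolerant iff $U$ equals the last value of $ans$ at more than $k$ instants that satisfy $\chi$. This is impossible if the score is at most $k$. If the score exceeds $2k$, the agent answers with the majority in the first idle instant at the final location.
\end{proof}

\subsection{Approximate Arithmetic}\label{apx:arith}

\textbf{The machine $M$.} On input $i\geq1$, the agent names a digit $d\in\{0,\dots,8\}$ and emits ticks. The machine counts the ticks in $O(i)$ bits, enough to hold $J(i)$, and rejects on overflow. The environment then either lets $M$ return $d$, or demands a verification that $d=d_i$ and that the count is $J(i)$. This condition is decidable in time $2^{O(i)}$, so an alternating machine verifies it in space $O(i)$. The agent makes the existential choices. Acceptance leads to the accepting location of the protocol, and rejection leads to an idle loop.

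We store the tape in a constant number of counters of $i$ bits each. Another counter holds the offset of the head, and the finite control holds the rest of its position. Bits are read and written by halving and doubling auxiliary counters. Thus no counter exceeds $2^i$; only the number of counters depends on the machine. The input is preserved, and all other counters start at zero.

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Let $k$ be large, and put $g=g(k)$, $\Lambda=(\log k)/16$ and $\ell^*=\lceil\log_4\Lambda\rceil$. We have $2\ell^*=\log\log k+O(1)$. Since $H$ is admissible, $J(\ell^*)$ is at most polylogarithmic in $k$, and
\begin{equation}\label{eq:g}
g^{N+1}=\Theta\big(k^{a+b+\gamma}J(\ell^*)\big).
\end{equation}

\emph{Lower bound.} Suppose the agent passes at $(k,R)$. The environment plays the stamps as in Lemma~\ref{lem:stamp}. In $M$ it demands a verification exactly when the digit or the count is wrong, and then it plays to prevent acceptance. If the simulation of the counters ever goes wrong, it continues arbitrarily in $M$. The resulting play is accepted with all checks true.

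The check $1\lesssim1$ gives $s\geq1$. Put $\eta=\log(2s)$, and write $[x]$ for $\log x$. A check $x\lesssim y$ gives $[x]\leq[y]+\eta$, and a product check has error at most $3\eta$. Below, $c_1,c_2,\dots$ are absolute constants. They do not depend on $N$, $a$, $b$ or $M$.

A square root $y$ of $x$ satisfies $[y]\geq[x]/2-3\eta/2$. Since $[\kappa]\geq16\Lambda$, the units $u_0=B,u_1,\dots$ satisfy
\[
[u_i]\geq2^{-i}\Lambda-3\eta .
\]
Call $i$ \emph{safe} if $12\eta\cdot4^i<\Lambda$. Then $[u_i]>3\eta(2\cdot2^i+1)$, and all smaller indices are safe too.

We claim that for safe $i$, counters with unit $u=u_i$ and values at most $2^i$ are simulated exactly. A variable $X$ representing $n$ satisfies $|[X]-n[u]|\leq3\eta n$. If $n\geq1$, then $[X]>\eta$, so $X\lesssim1$ is false. If $n=0$, then $u\lesssim X$ is false. Suppose that a decrement of $n$ builds $X'$ with $n'$ multiplications, and that $\delta=|n'+1-n|\geq1$. Then
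\[
\delta[u]\leq3\eta(n+n'+1)\leq3\eta(2n+\delta)\leq3\eta\delta(2n+1),
\]
which contradicts the bound on $[u]$. This proves the claim. So in a safe stage $i$, the play is not accepted inside $M$, and $M$ returns $d_i$ after $J(i)$ ticks.

Let $\ell\geq0$ be the number of safe stages in the play. Let $v_0$ be the first value of $v$, and let $v_i$ be its value after stage $i$. Since $d_i\leq8$, we have $4[v_{i-1}]\geq[v_i]+d_i\Lambda-c_1\eta$ for $1\leq i\leq\ell$. Hence
\[
[v_0]\geq4^{-\ell}\big([v_\ell]+D_\ell\Lambda\big)-c_1\eta .
\]
If the play is accepted right after stage $\ell$, then $[v_\ell]\geq3\Lambda-c_2\eta$. Otherwise $\ell+1$ is not safe, so $4^{-\ell}\Lambda\leq48\eta$, and we use $[v_\ell]\geq0$. In both cases, \eqref{eq:digits} gives
\[
[v_0]\geq4^{-\ell}(D_\ell+3)\Lambda-c_3\eta\geq\theta\Lambda+4^{-\ell}\Lambda-c_3\eta .
\]
If $\ell\geq1$, then $[w]\geq\log J(\ell)-\eta$. If $\ell=0$, then $[w]\geq0$ and $J(0)$ is a constant. So the check $v\cdot w\lesssim z$ of step 1 yields, for an absolute constant $c$,
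\[
[z]\geq\gamma\log k+4^{-\ell}\Lambda+\log J(\ell)-c\eta-O(1).
\]
Next, $4^{-\ell}\Lambda+\log J(\ell)\geq\log J(\ell^*)-O(1)$. For $\ell\geq\ell^*$ this holds because $J$ is nondecreasing. For $\ell=\ell^*-n$ with $n\geq1$, the first term is at least $4^{n-1}$ and the second is at least $\log J(\ell^*)-O(n)$. Therefore $z=\Omega(k^\gamma J(\ell^*)s^{-c})$. By \eqref{eq:penalty} and \eqref{eq:g},
\[
R^{N+1}=\Omega\big(s^{N-c}g^{N+1}\big).
\]
As $s\geq1$ and $N\geq c$, we get $R=\Omega(g)$.

\emph{Upper bound.} The agent has ideal real values in mind, and whenever it guesses it writes the ceiling of the ideal value. It runs $\ell^*$ stages and plays $M$ truthfully, so it wins any verification. The ideal values are
\[
\kappa=k+1,\quad B=\kappa^{1/16},\quad u_i=B^{2^{-i}},\quad w=J(\ell^*),\quad
v_i=B^{\,4^{i-\ell^*}(D_{\ell^*}+3)-D_i},
\]
and $u_i^n$ for a counter with value $n$. By \eqref{eq:digits}, the exponent in $v_i$ lies in $[0,3]$. Also $v_{i-1}^4=v_iB^{d_i}$, $v_{\ell^*}=B^3$ and $v_0=O(k^\gamma)$. In the preamble the agent takes $z=\lceil v_0w\rceil$ and $q=(k+1)^bz$. By \eqref{eq:g}, $q=O(g^{N+1}/k^a)$.

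In a stamp it aims for $f=\lceil g^N/k^a\rceil$. Since $0\leq N\beta-a<1$, we have $1\leq g^N/k^a\leq k$. It needs $(k+1)^af=O(g^N)$ steps, and it can make them with all odometer values $O(g)$. As $q=O(gf)$, the check $\op{claim}(q,f)$ is true for $R=Cg$ with $C$ large. Whatever the environment pours, every shadow satisfies $\hat x=O(gx)$.

The ideal values, including all intermediate products, lie in $[1,k+1]$ and satisfy all checked relations exactly. In a product check, the agent uses exactly $y$ rows of length $x$. So at every check $x\lesssim y$ we have $x\leq4y$ and $1\leq y=O(k)$. Thus $\hat x=O(g\min(y,k))$, and the check is true for $C$ large. All $\op{large}$ checks are true as well.
\end{proof}

\subsection{Exponents below One}\label{apx:small}

\begin{proof}[Proof of Theorem~\ref{thm:universal} for $0<\alpha<1$]
Let $h=\lceil1/\alpha\rceil-1\geq1$, and define $\alpha_0\geq1$ by $1/\alpha_0=1/\alpha-h$. Then $\alpha=\alpha_0/(1+h\alpha_0)<1/h$, and $\alpha_0$ is computable in time $2^{O(n)}$. Let $\Pi$ be the protocol of Lemma~\ref{lem:program} for $\alpha_0$ and $H=1$.

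We build a protocol $\Pi'$ from $\Pi$. It starts by letting the agent fill a new register $\kappa'$. Consider each register $x$ of $\Pi$ that occurs in a $\op{large}$ check or as the second argument of a claim. Such registers take no part in pours. In these occurrences we replace $x$ by a new register $\check x$, which is reset together with $x$. After each $\op{inc}(x)$, the agent resets a new odometer with $h$ registers and makes at least one step. Each step increments $\check x$ and is followed by $\op{claim}(o,\kappa')$ for every register $o$ of this odometer.

Suppose the agent passes $\Pi'$ at $(k,Q/k)$. The new claims give $Q\geq1$ and $\check x\leq(2Q)^hx$. Let $k'=\lfloor k/(2Q)^h\rfloor$. If $k'$ is below a suitable constant, then $Q=\Omega(k^{1/h})$. Otherwise, note that $\check x>k$ implies $x>k'$, that $\check x\geq1$ implies $x\geq1$, and that $\check x/k\leq x/k'$. So the agent passes $\Pi$ at $(k',Q/k')$, and $Q=\Omega((k/Q^h)^{\alpha_0})$ by Lemma~\ref{lem:program}. In both cases $Q=\Omega(k^\alpha)$.

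Conversely, let $D=\lceil k^\alpha\rceil$ and $k'=\lceil k/D^h\rceil=\Theta(k^{\alpha/\alpha_0})$. The agent passes $\Pi$ at $(k',Q/k')$ for some $Q=O(k^\alpha)$ with $Q\geq D$. In $\Pi'$ it follows that strategy and takes $\kappa'=k$. It makes exactly $D^h$ steps per increment, with odometer values at most $D$. Then $\check x/k\geq x/k'$, so it passes at $(k,Q/k)$. By Lemma~\ref{lem:price}, the instance of $\Pi'$ has price $\Theta(k^\alpha)$.
\end{proof}

\subsection{Level Games}\label{apx:levels}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
The players choose outputs and inputs as in synthesis, and the game runs a DFA for $\varphi_m$. After an instant at which this DFA accepts, the agent may stop. Meanwhile two forests with marked nodes grow by one layer per instant.

For the gain forest, take an NFA for $\neg\varphi_b$. On a letter $\sigma$, allow every transition on a letter that differs from $\sigma$ at most on $\mathcal X_{unr}$. A layer consists of the states reachable in this way. For each of them, the environment chooses a parent in the previous layer along an allowed transition. The node is marked if the NFA has no transition on $\sigma$ itself from that parent to it. When the agent stops, the environment selects an accepting state of the last layer. The number of marked nodes on its branch is at least the least number of errors needed to violate $\varphi_b$. Equality holds if the environment always chooses cheapest parents and a cheapest accepting state, and the agent can simulate these choices. If there is no accepting state, we discard the gain tokens and let the agent add as many as it likes.

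For the cost forest, the \emph{type} of a nonempty suffix is the set of subformulas of $\varphi_c$ that it satisfies, and the empty suffix has a special type. A layer consists of all sets of subformulas and the special type. The type of a suffix $\sigma t$ is a function $F(\sigma,\tau)$ of $\sigma$ and the type $\tau$ of $t$. On the letter $\sigma$, the parent of $\tau$ is $F(\sigma,\tau)$, and $\tau$ is marked if $\varphi_c\in F(\sigma,\tau)$. When the agent stops, the special type is selected. The number of marked nodes on its branch is the cost of the trace.

Create a token for each marked node, and label it by the set of its descendants in the current layer. The new label depends only on the old label and the parent map. Tokens with empty label are discarded, and tokens of one forest with the same label share a counter. Any two labels of a forest are nested or disjoint, so $m=2^{O(n)}$ counters suffice. We keep the counters in order of creation. When two labels become equal, we remove the younger counter into the older. When the agent stops, we discard the counters whose label does not contain the selected node. The vertex stores the DFA state, the current layer and the list of labels, and each instant is carried out by a finite sequence of edges. The graph has doubly exponential size.
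\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
\emph{Cells.} When the content of a cell $(i,d)$ moves to another cell, $i+d$ decreases. An edge of priority below $d$ leaves no token of depth $d$. A stable cell of depth $d$ keeps its content under all other edges. An unstable cell of depth $d$ loses its old content at every edge of priority at most $d$.

A \emph{$d$-segment} starts with a step of priority $d$ and lasts until just before the next step of priority at most $d$. All inflows to cells of depth $d$ occur in $d$-segments. One segment has at most $I=2(m+1)^2$ of them. Indeed, its first step has at most $m(m+1)$. Every later one comes from a cell of depth $d$, and it lowers the sum of the indices of the nonempty cells of that depth. Consequently, if $d$ is the least priority seen infinitely often in a play, the highest signal seen infinitely often has first component $d$.

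\emph{Simulation.} The winner of $\mathcal G(L,j)$ follows a positional winning strategy in the counter game. Call a cell \emph{watched} if its level is raised by the loser. The winner supplies these raises itself. It sets the level of a watched cell of size $x$ to $\lfloor\log_Kx\rfloor$, capped at saturation. This is legal, because by induction a watched cell of level $\lambda$ always has size at least $K^\lambda$.

We claim that an unwatched, unsaturated cell $(i,d)$ of level $\lambda$ has size at most
\begin{equation}\label{eq:size}
K^{\lambda+2(2m+2-i-d)} .
\end{equation}
Its content is the sum of the inflows since it last lost its content. Each inflow has some level $\mu\leq\lambda$. It is a new token, or it comes from an unwatched, unsaturated cell with a larger value of $i+d$. By downward induction on $i+d$, it suffices to prove
\begin{equation}\label{eq:inflows}
\sum_{\text{inflows}}K^{\mu-\lambda}\leq K^2 .
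\end{equation}
For an unstable cell there are at most $I$ terms, and we are done.

For a stable cell, consider the $d$-segments since the last edge of priority below $d$, or since the start. Call a complete segment \emph{quiet} if no stable cell of depth $d$ becomes nonempty or changes its level during it. Let $T=m(L+j)+1$. At most $T$ segments are incomplete or not quiet, and they contribute at most $TI$ to \eqref{eq:inflows}. The quiet segments form at most $T+1$ runs of consecutive segments. Fix one run, and give a signal $(d,\delta)$ the \emph{weight} $K^\delta$.

A watched, unsaturated stable cell of depth $d$ and level $\nu$ has size below $K^{\nu+1}$ at the end of the run. An inflow of level $\mu$ brings it at least $K^\mu$ tokens. So the signals of all watched cells of depth $d$ have total weight below $mK$ in the run.

View the run as a walk between positions, with segments as its moves. Split it into closed walks of at most $S$ segments each, and fewer than $S$ remaining segments. Repeating a closed walk forever gives a play that follows the winning strategy and whose least recurring priority is $d$. Suppose the closed walk contains an inflow to our cell. Then its highest signal has a finite second component and favors the winner, so it belongs to a watched cell of depth $d$. Its weight is at least that of each of the at most $SI$ signals of our cell in the closed walk.

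Our cell's signals thus have total weight at most $SI(mK+1)$ in the run. Its level during the run is at most $\lambda$, so this also bounds the contribution of the run to \eqref{eq:inflows}. The whole sum is at most
\[
(T+1)SI(mK+1)+TI\ \leq\ 3m(T+1)SI\cdot K\ \leq\ K^2 .
\]
This proves \eqref{eq:size}. There are $m(m+1)\leq K$ cells. So if no unwatched cell is saturated, their total size is at most $K^{j+4m}$ when they are the cost cells, and at most $K^{L+4m}$ when they are the gain cells.

\emph{Conclusion.} Suppose the agent is the winner, so the gain cells are watched. In an infinite play, some stable gain cell would eventually keep its content and still receive infinitely many inflows while unsaturated. This is impossible, since its size would pass $K^L$. So the play ends, with at least $K^L$ gain tokens and at most $K^{j+4m}$ cost tokens.

Suppose the environment is the winner, so the cost cells are watched. If the play ends, then no gain cell is saturated or some cost cell is. So there are at most $K^{L+4m}$ gain tokens or at least $K^j$ cost tokens. Both statements now follow from Lemma~\ref{lem:counter}.
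\end{proof}

\end{document}
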